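\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\indic}{\mathbf{1}}
\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Unified Property Estimation with a Sliding Polynomial:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of additive properties of distributions over large alphabets. Hao and Orlitsky bounded the bias, variance, and tails of a near-linear-time estimator for any such property in terms of its local smoothness. We give a short proof of their theorem. The proof modifies the estimator so that its approximating polynomial slides continuously with the data and is only used near the interval on which it was fitted. One pointwise inequality for unbiased estimators of polynomials then drives the whole analysis. We obtain: 1) all three guarantees directly for a fixed sample size, with no Poisson sampling; 2) a variance overhead of $n^{2\lambda}$ in place of $n^{4\lambda}$; 3) a tail bound that no longer depends on the approximation error.
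\end{abstract}

\section{Introduction}
Write $\Delta_k$ for the set of distributions $\vec p=(p_1,\ldots,p_k)$ on $[k]:=\{1,\ldots,k\}$. An \emph{additive property} is a function
\[
f(\vec p)=\sum_{i\in[k]}f_i(p_i),
\]
where each $f_i:[0,1]\to\mathbb R$ is bounded. Entropy, power sums, and the $\ell_1$ distance to a known distribution are examples. The task is to estimate $f(\vec p)$ from $2n$ independent draws $X^{2n}=X_1,\ldots,X_{2n}$ from $\vec p$.

Polynomial approximation leads to optimal estimators for several particular properties~\cite{JHW,JVHW,WY}. Hao and Orlitsky~\cite{HO} treated all additive properties in one theorem, and deduced their other upper bounds from it. Our purpose is to simplify the proof of that theorem.

\subsection{Problem formulation and prior results}
\paragraph{Parameters}
As in~\cite{HO}, fix $\lambda\in(0,1/4)$ and a large constant $c$. Any $c\ge1000$ will do. Put
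\[
c_n:=\frac{c\log n}{n},\qquad d:=\max\{v\in\mathbb Z_{\ge0}:\ v\,2^{4.5v+2}\le n^{\lambda}\},
\]
and take $n\ge2$ large enough that $c_n\le1$. Logarithms are natural. The constants in $\lesssim$, $O$, and $\Omega$ depend only on $c$ and $\lambda$. We write $\|g\|_I:=\sup_I|g|$ and $\|g\|:=\|g\|_{[0,1]}$.

\paragraph{Smoothness}
For a bounded function $g$ and an interval $I$, the \emph{min-max deviation} and the \emph{effective derivative} are
\[
D_g(I):=\min_{\deg q\le d}\|g-q\|_I,\qquad
L_g(I):=\sup_{x,y\in I,\ |x-y|\ge1/n}\frac{|g(x)-g(y)|}{|x-y|}.
\]
Both are monotone in $I$. For $x\in[0,1]$, choose $j_x\ge1$ with $x\in c_n[(j_x-1)^2,j_x^2]$. For $j\ge1$, let $I_j^{**}:=[0,1]\cap c_n[(j-3)_+^2,(j+2)^2]$. The local quantities of~\cite{HO}, with the argument $2n$ suppressed, are
\[
D_g^*(x):=n\max_{|j-j_x|\le1}D_g(I_j^{**}),\qquad
L_g^*(x):=\max_{|j-j_x|\le1}L_g(I_j^{**}).
\]
Their maxima over $x$ are denoted $D_g^*$ and $L_g^*$, and $S_g^*:=L_g^*+D_g^*$.

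\paragraph{The theorem of Hao and Orlitsky}
Suppose that $\max_i\|f_i\|=O(1)$. Theorem~5 of~\cite{HO} provides an explicit estimator $\hat f^*$ such that, for every $\vec p\in\Delta_k$ and $\varepsilon>0$,
\begin{equation}\label{eq:HO}
\begin{aligned}
|\EE\hat f^*-f(\vec p)|&\lesssim n^{-3}+n^{-1}\textstyle\sum_i D^*_{f_i}(p_i),\\
\Var(\hat f^*)&\lesssim n^{-5}+n^{4\lambda-1}\textstyle\sum_i L^*_{f_i}(p_i)^2p_i,\\
\Pr(|\hat f^*-\EE\hat f^*|>\varepsilon)&\lesssim\exp\big(-\Omega\big(\varepsilon^2n^{1-2\lambda}/\textstyle\max_i(S^*_{f_i})^2\big)\big).
\end{aligned}
\end{equation}
Given the min-max polynomials, the estimator runs in near-linear time.

\subsection{Existing methods}
\paragraph{Piecewise polynomials}
The estimator of~\cite{HO} uses the quadratically spaced partition of~\cite{HJW}. Half of the sample selects an interval, and the other half estimates the min-max polynomial for that interval. When the halves disagree, the estimator switches to another polynomial. The analysis is carried out under Poisson sampling and has a separate argument for each line of~\eqref{eq:HO}. It also imports a moment bound from~\cite{JHW} and a pointwise bound from~\cite{HJW}. We keep the sample splitting, the quadratic spacing, and the local min-max polynomials. The ideas of comparing neighboring polynomials and of turning a difference of counts into a derivative also come from~\cite{HO}.

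\paragraph{Soft transitions}
The closest later work we know is by Han and Shiragur~\cite{HS}. They observed that a soft choice of interval makes an estimator stable, and used Poisson probabilities as weights to join local polynomials. This gives nearly Gaussian tails for sorted-distribution estimation, and Poisson approximations of Lipschitz functions with small coefficients~\cite[Theorem~5]{HS}. Those results are not stated for general bounded functions or in terms of the local quantities in~\eqref{eq:HO}. We use the same principle, but with linear interpolation for the weights.

\paragraph{Fixed sample size}
Han, Jiao, Weissman, and Wu~\cite{HJWW} avoided Poisson sampling in differential-entropy estimation by combining $U$-statistics with the Efron--Stein inequality. We do likewise. To bound the $U$-statistics we use the argument of Gopalan and Yehudayoff~\cite{GY} for elementary symmetric polynomials, which combines Rolle's theorem with the AM--GM inequality; see also~\cite[Section~2]{Tao}. It takes a few lines, and we include it.

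\section{New methodology}
\paragraph{High-level idea}
To each location $y\in[0,1]$ we attach a polynomial $Q_y$ that approximates $g$ near $y$ and is Lipschitz in $y$. The first half of the sample proposes a location. We \emph{clamp} this location to a neighborhood of the empirical frequency in the second half, and apply the unbiased estimator of $Q_y$ to the second half.

An unbiased estimator of a degree-$d$ polynomial is at most $16^d$ times the size of that polynomial near the empirical frequency. Because of the clamp, this is exactly where $Q_y$ is under control, for every possible sample. Removing one observation therefore changes the estimate by $O(n^{\lambda-1})$ times the local effective derivative. This single deterministic bound gives both the variance and the tails. The clamp is rarely active, so the bias is essentially the approximation error. Table~\ref{tab} shows which steps are saved.

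\begin{table}[ht]
\centering\small
\caption{The two proofs}\label{tab}
\begin{tabular}{lp{0.43\textwidth}p{0.29\textwidth}}
\toprule
 & Proof in~\cite{HO} & Present proof\\
\midrule
Polynomials & two moment bounds, a pointwise bound, and a coefficient bound & Lemma~\ref{lem:U}, proved in full\\
Bias & exact formulas and a recursion for truncated Poisson expectations & Lemma~\ref{lem:U} and a Chernoff bound\\
Variance & moment calculations in two regimes & increment bound, Efron--Stein\\
Tails & two difference lemmas and a new McDiarmid inequality for Poisson sampling & same increment bound, McDiarmid\\
\bottomrule
\end{tabular}
\end{table}

Our estimator is thus a variant of $\hat f^*$. We prove that it meets every bound in~\eqref{eq:HO}, for the same functions, with the same degree and smoothness quantities, in near-linear time. We do not reanalyze the original switching rule.

\section{Implications and new results}\label{sec:results}
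The main result is Theorem~\ref{thm:main} in Section~\ref{sec:prop}. We first describe two concrete consequences of it and its proof.

\subsection*{Implication 1: Lipschitz properties}
\begin{Theorem}\label{thm:lip}
Suppose that every $f_i$ is $L$-Lipschitz and that $n$ is large enough for $d\ge1$. With the local polynomials specified in Appendix~\ref{app:lip}, our estimator $\hat f$ satisfies
\[
|\EE\hat f-f(\vec p)|\lesssim L\sum_{i}\sqrt{\frac{p_i}{n\log n}}\le L\sqrt{\frac{k}{n\log n}},\qquad
\Var(\hat f)\lesssim\frac{L^2}{n^{1-2\lambda}},
\]
and $\Pr(|\hat f-\EE\hat f|>\varepsilon)\le2\exp(-\Omega(\varepsilon^2n^{1-2\lambda}/L^2))$, for all $\vec p\in\Delta_k$ and $\varepsilon>0$.
\end{Theorem}
At $\lambda=0.005$, the first two bounds are Theorem~1 of~\cite{HO}. The third is of the kind obtained in~\cite{HS}, and does not follow from~\eqref{eq:HO}. Indeed, for $g(x)=|x-1/2|$, Bernstein's lower bound of order $1/d$ for approximating $|x|$~\cite{Ber} gives $S_g^*\gtrsim\sqrt{n/\log n}$.

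\subsection*{Implication 2: High-confidence and private estimation}
Let $L^*:=\max_iL^*_{f_i}$. By Theorem~\ref{thm:main}, changing one observation moves $\hat f$ by at most $\sigma=O(n^{\lambda-1}L^*)$. Adding Laplace noise of scale $\sigma/\alpha$ therefore makes it $\alpha$-differentially private~\cite{DMNS}. With probability at least $1-\delta$, the private estimate differs from $\EE\hat f$ by
\[
O\Big(L^*n^{\lambda-1/2}\sqrt{\log(2/\delta)}+L^*n^{\lambda-1}\alpha^{-1}\log(2/\delta)\Big).
\]
Without the noise, only the first term remains.

\paragraph{Outline}
Section~\ref{sec:bern} builds the estimator for one probability, and Section~\ref{sec:prop} sums it over the alphabet. Section~\ref{sec:concl} concludes. Appendices~\ref{app:bern} and~\ref{app:main} contain the complete proof of the main theorem, and Appendix~\ref{app:lip} proves Theorem~\ref{thm:lip}.

\section{Estimating functions of Bernoulli probabilities}\label{sec:bern}
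Let $g:[0,1]\to\mathbb R$ be bounded. We estimate $g(p)$ from independent counts $M,N\sim\mathrm{Bin}(n,p)$, one from each half of the sample.

\subsection{Estimator construction}
\subsubsection*{Step 1: Measuring distance on the square-root scale}
Set $h:=1/\lceil6/\sqrt{c_n}\rceil$, so that $\sqrt{c_n}/7\le h\le\sqrt{c_n}/6$. Define a metric on $[0,1]$ and its balls by
\[
\rho(x,y):=|\sqrt x-\sqrt y|/h,\qquad B(x,r):=\{y\in[0,1]:\rho(x,y)\le r\}.
\]
The \emph{knots} $y_j:=(jh)^2$, for $0\le j\le1/h$, cut $[0,1]$ into \emph{cells} $[y_j,y_{j+1}]$ of $\rho$-diameter one.

\subsubsection*{Step 2: Sliding the polynomial}
Let $q_j$ be a best uniform approximation to $g$ of degree at most $d$ on the window $W_j:=B(y_j,6)$. For $y\in[y_j,y_{j+1}]$, define the polynomial
\[
Q_y:=q_j+\frac{y-y_j}{y_{j+1}-y_j}\,(q_{j+1}-q_j).
\]

\subsubsection*{Step 3: Estimating a polynomial without bias}
For a polynomial $q(x)$ of degree at most $n$ and an integer $0\le s\le n$, define $U_n[q](s)$ by linearity from $U_n[x^v](s):=\binom sv/\binom nv$. Since $\EE\binom Nv=\binom nvp^v$, we have $\EE\,U_n[q](N)=q(p)$. Pascal's rule, applied to each monomial, gives
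\begin{equation}\label{eq:pascal}
U_n[q](s)-U_n[q](s-1)=\tfrac1n\,U_{n-1}[q'](s-1)\qquad(1\le s\le n).
\end{equation}

\subsection{Final estimator and its characterization}
For integers $0\le m,s\le n$, let $y(m,s)$ be the point of $B(s/n,2)$ nearest to $m/n$. The estimator is $\hat g(M,N)$, where
\[
\hat g(m,s):=U_n\big[Q_{y(m,s)}\big](s).
\]
Let $\nabla\hat g(m,s)$ be the largest absolute change in $\hat g(m,s)$ when one of its positive arguments is lowered by one, with $\nabla\hat g(0,0):=0$.

\begin{Theorem}\label{thm:bern}
For every bounded $g$ and every $p\in[0,1]$,
\begin{align}
|\EE\,\hat g(M,N)-g(p)|&\le D_g^*(p)/n+O(\|g\|\,p/n^6),\label{eq:bias}\\
\max_{m,s}\nabla\hat g(m,s)&\lesssim n^{\lambda-1}L_g^*,\label{eq:max}\\
\EE\big[(M+N)\,(\nabla\hat g(M,N))^2\big]&\lesssim n^{2\lambda-1}L_g^*(p)^2p+\|g\|^2p/n^6.\label{eq:avg}
\end{align}
\end{Theorem}

\section{A unified sliding-polynomial approach to property estimation}\label{sec:prop}
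Let $M_i$ and $N_i$ count symbol $i$ in the first and second halves of $X^{2n}$, and put
\[
\hat f:=\sum_{i\in[k]}\hat f_i(M_i,N_i).
\]

\begin{Theorem}\label{thm:main}
For every additive property $f$, every $\vec p\in\Delta_k$, and every $\varepsilon>0$,
\begin{align*}
|\EE\hat f-f(\vec p)|&\le\frac1n\sum_iD^*_{f_i}(p_i)+O\Big(\frac1{n^6}\sum_i\|f_i\|\,p_i\Big),\\
\Var(\hat f)&\lesssim\frac1{n^{1-2\lambda}}\sum_iL^*_{f_i}(p_i)^2p_i+\frac1{n^6}\sum_i\|f_i\|^2p_i,\\
\Pr(|\hat f-\EE\hat f|>\varepsilon)&\le2\exp\Big(-\Omega\Big(\frac{\varepsilon^2n^{1-2\lambda}}{\max_i(L^*_{f_i})^2}\Big)\Big).
\end{align*}
Moreover, changing one observation changes $\hat f$ by $O(n^{\lambda-1}\max_iL^*_{f_i})$.
\end{Theorem}

\paragraph{Discussions}
Since $\sum_ip_i=1$ and $L^*_{f_i}\le S^*_{f_i}$, each inequality implies its counterpart in~\eqref{eq:HO}. The case $k=2$, $f_1=g$, $f_2=0$ gives the Bernoulli result, Theorem~4 of~\cite{HO}. We need neither continuity of the $f_i$ nor a relation between $k$ and $n$.

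\paragraph{Computational complexity}
As in~\cite{HO}, the min-max polynomials do not depend on the sample and may be prepared off-line. The same is true of the constant $\sum_i\hat f_i(0,0)$. To this constant we add $\hat f_i(M_i,N_i)-\hat f_i(0,0)$ for each of the at most $2n$ observed symbols. Each evaluation of $\hat f_i$ involves two polynomials and $O(d+1)$ arithmetic operations, so the total is $O(n\log n)$ operations.

\section{Conclusion and future directions}\label{sec:concl}
Interpolating between local polynomials and clamping their location make the estimator Lipschitz in the counts, with a local constant. The variance and tail bounds of~\cite{HO} then follow from textbook inequalities. It would be interesting to see whether the same construction shortens the analysis of divergences between two unknown distributions, where the windows are two-dimensional.

\appendix
\section{Proof of Theorem~\ref{thm:bern}: Estimating functions of Bernoulli probabilities}\label{app:bern}
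The definitions of $h$ and $d$ give
\begin{equation}\label{eq:par}
B(x,12)\subseteq I^{**}_{j_x},\qquad 20\log n\le nh^2\lesssim\log n,\qquad 12d\le\log n,\qquad 16^d\le n^{8\lambda/9}.
\end{equation}
The first two follow from $\sqrt{c_n}/7\le h\le\sqrt{c_n}/6$, and the last two from $2^{4.5d}\le n^\lambda$.

\subsection{Ancillary results}
The first lemma bounds an unbiased estimator by the local size of the polynomial.

\begin{lemma}\label{lem:U}
Let $\nu\in\{n-1,n\}$, $0\le s\le\nu$, and $z\in[0,1]$. If $\deg q\le d$, then
\[
|U_\nu[q](s)|\le\big(4+4\rho(s/\nu,z)\big)^{2d}\,\|q\|_{B(z,1)}.
\]
\end{lemma}
\begin{proof}
The case $d=0$ is trivial. Put $t:=s/\nu$ and $P_v(a):=U_\nu[(a-x)^v](s)$. By definition, $P_\nu(a)=a^{\nu-s}(a-1)^s$ and $P_v'=vP_{v-1}$. By Rolle's theorem, all roots $\xi_1,\ldots,\xi_v$ of
\[
P_v(a)=a^v-vt\,a^{v-1}+\binom v2\Big(t^2-\frac{t(1-t)}{\nu-1}\Big)a^{v-2}-\cdots
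\]
are real. The displayed coefficients show that the roots have mean $t$ and variance $\frac{v-1}{\nu-1}t(1-t)$. For $1\le v\le d$, this variance is at most $h^2t$ by~\eqref{eq:par}, so the AM--GM inequality gives
\[
P_v(a)^2=\prod_{l=1}^v(a-\xi_l)^2\le\big((a-t)^2+h^2t\big)^v.
\]
Let $C=[b^2,(b+h)^2]\subseteq B(z,1)$ be a cell containing $z$, and let $r:=1+\rho(t,z)$. Then $|\sqrt t-b|\le rh$, so both $|t-b^2|$ and $h\sqrt t$ are at most $rh(2b+rh)\le r^2|C|$. Taking $a=b^2$ and writing $u:=(x-b^2)/|C|$, we obtain
\[
|U_\nu[u^v](s)|\le(\sqrt2\,r^2)^d\qquad(0\le v\le d).
\]
By Lagrange interpolation at $u=0,1/d,\ldots,1$, the absolute values of the coefficients of $q$ in powers of $u$ sum to at most
\[
\|q\|_C\sum_{l=0}^d\frac{2^dd^d}{l!\,(d-l)!}=\frac{(4d)^d}{d!}\|q\|_C\le(4e)^d\|q\|_C.
\]
Multiply the last two bounds and use $4\sqrt2\,e<16$.
\end{proof}

The second lemma collects the properties of the sliding polynomial. It uses Markov's inequality~\cite[Chapter~4]{DL}: $\|q'\|_I\le2d^2\|q\|_I/|I|$ for every interval $I$ and every $q$ of degree at most $d$.

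\begin{lemma}\label{lem:Q}
Let $z\in[0,1]$, $y,\bar y\in B(z,3)$, and $L:=L_g(B(z,10))$. Then
\begin{enumerate}
\item[(a)] $|Q_y(z)-g(z)|\le D_g^*(z)/n$ and $\|Q_y\|_{B(z,2)}\lesssim\|g\|$;
\item[(b)] $\|Q_y'\|_{B(z,2)}\lesssim d^2L$ and $\|Q_y-Q_{\bar y}\|_{B(z,2)}\lesssim L\,|y-\bar y|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y_j$ be an endpoint of a cell that meets $B(z,3)$. Then $\rho(y_j,z)\le4$, so
\[
B(z,2)\subseteq W_j\subseteq B(z,10)\subseteq I^{**}_{j_z}.
\]
Hence $\|q_j-g\|_{W_j}\le\min\{D_g^*(z)/n,\|g\|\}$. Part (a) follows because $Q_y$ is a convex combination of two such $q_j$.

The window $W_j=[a,b]$ has length at least $h^2\ge2/n$, so each of its points is at least $1/n$ away from $a$ or from $b$. Comparing with $g(b)$ in the second case, we get $\|g-g(a)\|_{W_j}\le2L|W_j|$. Since $q_j$ approximates $g$ at least as well as the constant $g(a)$,
\begin{equation}\label{eq:fit}
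\|q_j-g\|_{W_j}\lesssim L|W_j|.
\end{equation}
Markov's inequality for $q_j-g(a)$ now gives $\|q_j'\|_{W_j}\lesssim d^2L$, and hence the first claim in (b).

Finally, $|W_j|\le24(j+6)h^2$, while the cells adjoining $y_j$ have lengths $(2j\pm1)h^2$. So for each cell $[y_j,y_{j+1}]$ that meets $B(z,3)$, inequality~\eqref{eq:fit} gives
\[
\|q_{j+1}-q_j\|_{B(z,2)}\lesssim L(|W_j|+|W_{j+1}|)\lesssim L\,(y_{j+1}-y_j).
\]
Thus the piecewise-linear map $y\mapsto Q_y$ has slope $O(L)$ in this norm throughout $B(z,3)$.
\end{proof}

The third lemma is a Chernoff bound that retains a factor of $p$.

\begin{lemma}\label{lem:tail}
The random variable $R:=\max\{\rho(M/n,p),\rho(N/n,p)\}$ satisfies $\EE[n^{2R^2}\indic_{R>1}]\le4p/n^6$.
\end{lemma}
\begin{proof}
We may assume $p>0$. Fix $s$ with $r:=\rho(s/n,p)>1$. For every $\theta>0$,
\[
\Pr(N=s)\le\theta^{-s}\,\EE\,\theta^N\le\exp\big(s(1/\theta-1)+np(\theta-1)\big).
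\]
Letting $\theta\to\sqrt{s/(np)}$ gives $\Pr(N=s)\le e^{-(\sqrt s-\sqrt{np})^2}\le n^{-20r^2}$. Also, $|\sqrt s-\sqrt{np}|>1$ forces $s\ge2$ or $np>1$, and in either case $\Pr(N=s)\le(np)^2$. The geometric mean of these two bounds is $np\cdot n^{-10r^2}$, so $n^{2r^2}\Pr(N=s)\le p/n^7$. Sum over the at most $2n$ values of $s$, and do the same for $M$.
\end{proof}

\subsection{Bounding the bias}
We compare the error with its unclamped version
\[
Z:=\big(U_n[Q_{M/n}](N)-g(p)\big)\,\indic_{\rho(M/n,p)\le1}.
\]
Given $M$, the mean of $U_n[Q_{M/n}](N)$ is $Q_{M/n}(p)$. Hence $|\EE Z|\le D_g^*(p)/n$ by Lemma~\ref{lem:Q}(a).

If $R\le1$, then $M/n\in B(N/n,2)$, so the clamp is inactive and $\hat g(M,N)-g(p)=Z$. In all cases, Lemmas~\ref{lem:U} and~\ref{lem:Q}(a), applied at $z=N/n$ and at $z=p$ respectively, give
\[
|\hat g(M,N)|\lesssim16^d\|g\|,\qquad|Z|\lesssim(4+4R)^{2d}\|g\|.
\]
For $R>1$ we have $(4+4R)^{2d}\le e^{12dR^2}\le n^{R^2}$. By Lemma~\ref{lem:tail},
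\[
\EE\,|\hat g(M,N)-g(p)-Z|\lesssim\|g\|\,\EE[n^{R^2}\indic_{R>1}]\lesssim\|g\|\,p/n^6.
\]
This proves~\eqref{eq:bias}.

\subsection{Bounding the increments}
Obtain $(\bar m,\bar s)$ from $(m,s)$ by lowering one positive argument by one. Put $z:=s/n$, $y:=y(m,s)$, and $\bar y:=y(\bar m,\bar s)$. Points at most $1/n$ apart have $\rho$-distance at most $1/(h\sqrt n)\le1$, so $y,\bar y\in B(z,3)$.

The location $y$ is the median of the three numbers $m/n$, $(\sqrt z-2h)_+^2$, and $(\sqrt z+2h)^2$. Lowering a count moves each of them by at most $1/n+4h/\sqrt n$. Therefore $|y-\bar y|\lesssim\sqrt{\log n}/n$.

By~\eqref{eq:pascal},
\[
\hat g(m,s)-\hat g(\bar m,\bar s)=U_n[Q_y-Q_{\bar y}](s)+\tfrac1n\,U_{n-1}[Q_{\bar y}'](s-1),
\]
where the last term is omitted if $\bar s=s$. Apply Lemma~\ref{lem:U} to the first term at $z$, and to the second at $(s-1)/(n-1)$, which is within $1/n$ of $z$. In both cases the factor is $16^d$ and the ball lies in $B(z,2)$. Lemma~\ref{lem:Q}(b) and~\eqref{eq:par} yield
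\begin{equation}\label{eq:inc}
\nabla\hat g(m,s)\lesssim\frac{16^d(\sqrt{\log n}+d^2)}{n}\,L_g(B(z,10))\lesssim n^{\lambda-1}L_g\big(B(s/n,10)\big).
\end{equation}
Since $B(z,10)\subseteq I^{**}_{j_z}$, this proves~\eqref{eq:max}.

If $R\le1$, then $B(N/n,10)\subseteq B(p,11)\subseteq I^{**}_{j_p}$, so $L_g(B(N/n,10))\le L_g^*(p)$. If $R>1$, we use the trivial bounds $L_g([0,1])\le2n\|g\|$ and $M+N\le2n$. As $\EE[M+N]=2np$, inequality~\eqref{eq:inc} gives
\[
\EE\big[(M+N)(\nabla\hat g(M,N))^2\big]\lesssim n^{2\lambda-1}L_g^*(p)^2p+n^{1+2\lambda}\|g\|^2\Pr(R>1).
\]
Lemma~\ref{lem:tail} shows that $\Pr(R>1)\le4p/n^8$, and~\eqref{eq:avg} follows.\qed

\section{Proofs of other theorems}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use two standard facts about a bounded function $F$ of independent variables $X_1,\ldots,X_{2n}$~\cite[Sections~3.1 and~6.1]{BLM}.
\begin{itemize}
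\item \emph{Efron--Stein:} if each $F_t$ is a function of the variables other than $X_t$, then $\Var(F)\le\sum_t\EE(F-F_t)^2$.
\item \emph{McDiarmid:} if changing any one variable changes $F$ by at most $\sigma$, then $\Pr(|F-\EE F|>\varepsilon)\le2\exp(-\varepsilon^2/(n\sigma^2))$.
\end{itemize}

For each $i$, the counts $M_i$ and $N_i$ are independent and $\mathrm{Bin}(n,p_i)$. Summing~\eqref{eq:bias} over $i$ gives the bias bound.

Let $F:=\hat f$, and let $F_t$ be the same sum with observation $X_t$ left out of the counts. The functions $\hat f_i$ are unchanged. Only the term $i=X_t$ is affected, so $|F-F_t|\le\nabla\hat f_i(M_i,N_i)$ for that $i$. Since symbol $i$ occurs $M_i+N_i$ times,
\[
\Var(F)\le\sum_{i\in[k]}\EE\big[(M_i+N_i)(\nabla\hat f_i(M_i,N_i))^2\big],
\]
and~\eqref{eq:avg} gives the variance bound.

Two samples that differ only in position $t$ have the same $F_t$. By~\eqref{eq:max}, their values of $F$ differ by $O(n^{\lambda-1}\max_iL^*_{f_i})$. This is the last assertion of the theorem, and McDiarmid's inequality gives the tail bound.\qed

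\subsection{Proof of Theorem~\ref{thm:lip}}\label{app:lip}
As in~\cite{HO}, the factor $\sqrt{p_i}$ comes from polynomials whose error vanishes at the endpoint. Telyakovskii's theorem~\cite{Tel} states that for every $L$-Lipschitz $g$ on $[a,b]$ and every $d\ge1$, some polynomial $q$ of degree at most $d$ satisfies
\[
|q(x)-g(x)|\le C_0L\sqrt{(x-a)(b-x)}/d\qquad(a\le x\le b),
\]
where $C_0$ is an absolute constant.

Subtract the known constant $f_i(0)$ from each $f_i$, so that $g=f_i$ has $\|g\|\le L$. Take $q_j$ to be Telyakovskii's polynomial on $W_j=[a,b]$. Then~\eqref{eq:fit} holds and $\|q_j\|_{W_j}\lesssim L$. Moreover,
\[
(x-a)(b-x)=x(\sqrt b-\sqrt a)^2-(x-\sqrt{ab})^2\le144\,h^2x.
\]
Since $d\gtrsim\log n$, it follows that $|q_j(x)-g(x)|\lesssim L\sqrt{x/(n\log n)}$ on $W_j$.

Lemma~\ref{lem:Q} therefore holds with the Lipschitz constant $L$ in place of both $\|g\|$ and the effective derivative, and with $O(L\sqrt{z/(n\log n)})$ in place of $D_g^*(z)/n$. The proofs of Theorems~\ref{thm:bern} and~\ref{thm:main} use the choice of $q_j$ only through that lemma, so their conclusions hold with the same substitutions. The terms of order $n^{-6}$ are absorbed by the main terms, and $\sum_i\sqrt{p_i}\le\sqrt k$ by the Cauchy--Schwarz inequality.\qed

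\begin{thebibliography}{99}
\bibitem{Ber} S.~Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es. \emph{Acta Mathematica}, 37:1--57, 1914.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.
\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{GY} P.~Gopalan and A.~Yehudayoff. Inequalities and tail bounds for elementary symmetric polynomial with applications. arXiv:1402.3543, 2014.
\bibitem{HJW} Y.~Han, J.~Jiao, and T.~Weissman. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In \emph{COLT}, 2018.
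\bibitem{HJWW} Y.~Han, J.~Jiao, T.~Weissman, and Y.~Wu. Optimal rates of entropy estimation over Lipschitz balls. \emph{Annals of Statistics}, 48(6), 2020. arXiv:1711.02141.
\bibitem{HS} Y.~Han and K.~Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. In \emph{SODA}, 2021. arXiv:2004.03166.
\bibitem{HO} Y.~Hao and A.~Orlitsky. Unified sample-optimal property estimation in near-linear time. In \emph{NeurIPS}, 2019. arXiv:1911.03105.
\bibitem{JHW} J.~Jiao, Y.~Han, and T.~Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Transactions on Information Theory}, 64(10), 2018. arXiv:1705.00807.
\bibitem{JVHW} J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Transactions on Information Theory}, 61(5), 2015.
\bibitem{Tao} T.~Tao. A Maclaurin type inequality. arXiv:2310.05328, 2023.
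\bibitem{Tel} S.~A. Telyakovskii. Two theorems on the approximation of functions by algebraic polynomials. \emph{Matematicheskii Sbornik}, 70(112):252--265, 1966.
\bibitem{WY} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62(6), 2016.
\end{thebibliography}

\end{document}
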